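# The Cost of Nesting: Coordination–Memory Laws for Adaptive-Order Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Alanwar determined how pre-shared plans trade against online memory when a generator obeys an additive conservation law and writes in a fixed order. They left adaptive order unpriced. We price it for generators that choose their next position as they run, write each position once, and cannot read their output.

For uniform well-matched words of length $m$ with at least two bracket types, the optimal selector at memory $B$ uses $2^{-\Theta(\sqrt B)}$ bits per symbol. The upper bound holds with zero error for every weighted context-free grammar. The lower bound holds at every fixed total-variation error below one, even if plans may emit illegal words. A single plan therefore needs $\Theta(\log^2m)$ bits, and the same proof shows that nondeterministic read-once branching programs for these Dyck languages have optimal size $m^{\Theta(\log m)}$.

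The obstruction extends to conservation laws with values in a finitely generated group. Zero-error generation by one plan with logarithmic memory is possible exactly when the group is virtually nilpotent. For additive laws with exact support, adaptive order changes the selector rate by at most a constant factor.

## 1 Introduction

A generator that writes brackets from left to right must remember every bracket that is still open. A generator that chooses its own order can write an opening bracket and its partner in consecutive steps, and then forget both. This seems to remove the need for a stack. However, the generator must now remember which positions remain blank. We determine the cost of that bookkeeping.

We use the framework of Zhang and Alanwar (2026). A selector picks one of $K$ plans in advance, and the plan then runs with $B$ bits of persistent memory. For an additive law of rank $r$ and a fixed output order, they proved that the optimal selector rate $(\log K)/m$ is $\Theta(2^{-2B/r})$. They also solved the balanced binary case, at odd widths, when each plan fixes its own order. An order chosen during the run lies outside their model, as do nested and noncommutative constraints.

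Nesting obeys a different law. Reaching selector rate $\rho$ under an additive constraint takes $\Theta(\log(1/\rho))$ bits, whether or not the order is adaptive. For brackets it takes $\Omega(\rho^{-1/2})$ bits if the plan fixes the order, and $\Theta(\log^2(1/\rho))$ bits if the order is adaptive. Up to a grammar-dependent constant, no context-free grammar needs more.

The two logarithms have separate causes. A random bracket word of length $n$ branches on $\Theta(\log n)$ levels, so every writing order either separates many partners or keeps that many boundaries between written and blank regions. A boundary that separates few partners must lie at a rare location, which takes $\Omega(\log n)$ bits to specify.

The paper makes three contributions.

- We establish the adaptive-order law for brackets at all lengths, with a matching construction for every weighted grammar.
- We show that, under zero-error generation, a power law in the width holds exactly for virtually nilpotent groups.
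- We show that adaptive order gives no gain in exponent for additive laws, and an exponential saving in memory for brackets.

The constants in the exponent $\Theta(\sqrt B)$ are not matched. Table 1 records the scope of the results.

## 2 Adaptive-order laws

**Execution model.** Logarithms have base two, and $S=2^B$. An *adaptive executor* has state sets $V_0,\dots,V_m$ of size at most $S$ and an initial law on $V_0$. At step $t$, it draws a position, a letter and a next state from a law depending only on $t$ and its current state. It writes that letter at that position.

A *run* is a trajectory of positive probability. Every run must write each position of $[m]$ exactly once, and states on no run are discarded. As in Zhang and Alanwar (2026), fresh randomness and read-only transition tables are free. An executor has *legal support* if all its outputs satisfy the constraint.

For a target $P_m$, let $K_m(B,\varepsilon)$ be the least number of legal-support executors, called *plans*, with a mixture within total variation $\varepsilon$ of $P_m$. The selector rate is
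$$
\mathcal R^{\rm ad}(B)=\inf_{\varepsilon_m\to0}\ \limsup_{m\to\infty}\frac1m\log K_m(B,\varepsilon_m),
$$
where $m$ ranges over lengths at which the target is defined.

**Targets.** For even $m$, let $D_m$ be uniform on the well-matched words, or *Dyck words*, of length $m$ with $k$ bracket types.

A *weighted grammar* is a context-free grammar in Chomsky normal form with nonnegative rule weights. Its target gives each word of length $m$ a probability proportional to the total weight of its parse trees. This includes every iid law conditioned on an unambiguous context-free language, and in particular $D_m$.

### 2.1 Core result: the square-root law

**Theorem 1 (Adaptive-order law for nested constraints).**

(a) There is an absolute constant $C$ such that, for the target $D_m$ and all $k\ge2$, $B\ge1$, even $m$ and $0\le\varepsilon<1$,
$$
\log K_m(B,\varepsilon)\ \ge\ \big\lfloor m\,2^{-C\sqrt B}\big\rfloor-\log\frac1{1-\varepsilon}.
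$$
This remains true if plans need not have legal support.

(b) For every weighted grammar there are $c,B_0>0$ such that, for all $B\ge B_0$ and every length at which its target is defined,
$$
\log K_m(B,0)\ \le\ m\,2^{-c\sqrt B}.
$$

Consequently, for each fixed $k\ge2$, brackets have $\mathcal R^{\rm ad}(B)=2^{-\Theta(\sqrt B)}$ as $B\to\infty$. Proved in Apps. C and D.

A *nondeterministic read-once branching program* is an acyclic graph with a source and a sink. Each edge is unlabelled or carries a test $x_i=a$, and no path tests a position twice. It accepts a word if all tests on some source–sink path hold. Its size is its number of nodes.

**Corollary 2 (One plan).** Fix $k\ge2$ and $0\le\varepsilon<1$. The least memory with which one adaptive executor generates $D_m$ within total variation $\varepsilon$ is $\Theta(\log^2m)$.

The smallest nondeterministic read-once branching program for the Dyck words of even length $m$ has size $m^{\Theta(\log m)}$. The lower bound applies to any program that accepts only Dyck words and at least a $2^{1-\sqrt m}$ fraction of them. Proved in App. D.

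**Proof roadmap.** The executor's state determines the set of written positions. Conditioning on states at a few times splits the output into independent parts, and each bracket pair joining two parts reduces the overlap with $D_m$ by a constant factor. We must therefore find times at which many pairs are half written.

We divide the positions into windows of length $n=2^{\Theta(\sqrt B)}$. In most windows, every writing order reaches a set that either cuts $n^{\Omega(1)}$ pairs or has $\Omega(\log n)$ well-separated boundaries. A second-moment argument over translates shows that a boundary fixed in advance cuts few pairs only with probability $n^{-\Omega(1)}$. A set with that many boundaries thus cuts few pairs with probability $2^{-\Omega(\log^2n)}$. The executor has too few states to supply such sets in many windows.

For the construction, the plan specifies a sparse skeleton of the parse tree. The executor fills each remaining piece by expanding the smaller subtree first.

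### 2.2 Structural consequence: which conservation laws admit logarithmic memory

Let $G$ be a group with a finite symmetric generating set $\Sigma$ containing the identity. Let $\gamma(R)$ be the size of its ball of radius $R$. The target is uniform on the words in $\Sigma^m$ whose product is the identity.

**Theorem 3 (Nilpotence dichotomy at zero error).** Constants here may depend on $(G,\Sigma)$, and $m$ is even.

(a) If $G$ is virtually nilpotent, there is $c>0$ such that $\log K_m(B,0)\le mS^{-c}$ for all large $S$ and all $m$. Fixed order suffices.

(b) Otherwise, for every $\delta>0$, we have $\log K_m(B,0)\ge\lfloor mS^{-\delta}\rfloor$ for all $S\ge S_0(\delta)$ and all $m$.

(c) If $\log\gamma(R)=\Omega(\log^2R)$, in particular if $G$ has exponential growth, then $\log K_m(B,0)\ge\lfloor m2^{-C\sqrt B}\rfloor$ for all $B\ge1$ and all $m$. For virtually free groups, the upper bound of Theorem 1(b) holds.

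The lower bounds apply to every legal-support library whose supports cover all legal words. Proved in App. E.

Thus, at logarithmic memory, either one plan suffices or $2^{m^{1-o(1)}}$ plans are necessary. Likewise, the word problem of $G$ has polynomial-size nondeterministic read-once branching programs if and only if $G$ is virtually nilpotent.

### 2.3 Secondary boundaries: additive laws and programmable order

**Proposition 4 (Additive laws).** Fix a positive law on a finite alphabet and integer resource vectors whose differences span a lattice of rank $r\ge1$. Condition $m$ iid letters on a resource total of probability $2^{-o(m)}$. Then $\mathcal R^{\rm ad}(B)=\Theta(2^{-2B/r})$ as $B\to\infty$. Proved in App. F.

**Proposition 5 (Programmable order).** Let $k\ge2$ and $B\ge1$. If each plan fixes its output order before running, the selector rate for $D_m$ is at least $c/B^2$, for an absolute $c>0$. Proved in App. F.

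| Target | Order | Selector rate |
|---|---|---|
| Additive, rank $r$ | fixed or adaptive | $\Theta(2^{-2B/r})$ |
| Brackets, $k\ge2$ | fixed or programmable | $\Omega(B^{-2})$ |
| Brackets, $k\ge2$ | adaptive | $2^{-\Theta(\sqrt B)}$ |
| Any weighted grammar | adaptive | at most $2^{-\Omega(\sqrt B)}$ |
| Group not virtually nilpotent, zero error | adaptive | at least $2^{-o(B)}$ |

*Table 1. Rates for large $B$. Generators that reread or overwrite their output, including masked diffusion models with access to the whole sequence, are outside the model.*

## 3 Related work and conclusion

**Sampling and streaming.** Fixed-order executors are the small-space samplers of Kamp et al. (2011) and Chattopadhyay et al. (2022). The plan–memory formulation is due to Zhang and Alanwar (2026). Hewitt et al. (2020) study left-to-right generation of brackets, and Magniez et al. (2014) study their streaming recognition. Lohrey et al. (2022) identify the deterministic streaming space of a word problem with the logarithm of growth. That identity fails for adaptive executors, since free groups need only $O(\log^2m)$ bits. Theorem 3 shows that the dividing line at virtual nilpotence survives.

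**Branching programs.** Kriegel and Waack (1988) proved exponential bounds for Dyck languages against deterministic real-time programs. Nondeterminism permits quasipolynomial size. This upper bound belongs to the classical circle of ideas around Lewis et al. (1965) and the circuit simulation of Beame and Liew (2015), and we claim no novelty for its one-plan case.

The closest lower bounds are those of Razgon (2016) for formulas of bounded treewidth and Hrubeš and Yehudayoff (2016) for monotone algebraic programs. Both combine a logarithmic tree boundary with many possible values at each boundary point, on a tree fixed in advance. For brackets, a fixed tree can be generated in constant memory, so the hardness must come from uncertainty about the tree.

Chistikov and Vyalyi (2020) also charge logarithmically many bits per interval boundary. They obtain a bound $n^{\Omega(\sqrt{\log n/\log\log n})}$ for Parikh-equivalent automata over growing alphabets. To our knowledge, the lower bounds in Theorem 1, Corollary 2 and Theorem 3 are new.

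**Borrowed tools.** We use checkpoint decompositions (Borodin et al., 1993), the three-branch argument from graph searching (Parsons, 1978), Strahler numbers of random trees (Flajolet et al., 1979), and averaging over balls in a group (Coulhon and Saloff-Coste, 1993). Lemma E.1 is applied layer by layer, as in the spectral converse of Zhang and Alanwar.

**Conclusion.** Adaptive order replaces the memory of open brackets with the memory of blank positions, at a cost of $\Theta(\log^2(1/\rho))$ bits for selector rate $\rho$. Three questions remain open here: the leading constant, the effect of rereading or overwriting, and whether Theorem 3(b) extends to positive error for nonamenable groups.

## Claim-to-proof index

| Claim | Proof |
|---|---|
| Theorem 1(a) | App. C, using Apps. A and B |
| Theorem 1(b), Corollary 2 | App. D |
| Theorem 3 | App. E, using Proposition C.1 |
| Propositions 4 and 5 | App. F |

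## A Checkpoints and split pairs

The *shape* of a word over the bracket alphabet is its sign sequence $\sigma$, with $+1$ for opening and $-1$ for closing. In any sign sequence, positions $i<j$ form a *pair* if $\sigma_i=+1$ and $j$ is the first later index with $\sigma_i+\dots+\sigma_j=0$. They are then *partners*. This event depends only on the signs in $[i,j]$.

Under $D_m$, the shape is uniform among Dyck shapes, and its pairs carry independent uniform types.

**Lemma A.1 (Product structure).** Each state $q\in V_t$ determines the set $W(q)$ written during the first $t$ steps.

Let $\kappa=((t_j,q_j))_{j=1}^M$, with $1\le t_1<\dots<t_M\le m$, be a *checkpoint list* visited by some run. It partitions $[m]$ into the *epochs*
$$
A_1=W(q_1),\qquad A_j=W(q_j)\setminus W(q_{j-1})\quad(2\le j\le M),\qquad A_{M+1}=[m]\setminus W(q_M).
$$
The output law $Q_\kappa$, conditional on visiting $\kappa$, is a product over these epochs.

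*Proof.* If two runs visit $q$ at time $t$, the beginning of either can be followed by the end of the other. Both beginnings must therefore write the complement of the same set. Conditional independence is the Markov property. ∎

A pair is *split* by $\kappa$ if its ends lie in different epochs.

**Lemma A.2 (Cost of split pairs).** Let $k\ge2$, and let $\mathcal X$ be the set of Dyck words with at least $u$ pairs split by $\kappa$. Then
$$
\sum_{x\in\mathcal X}\sqrt{D_m(x)Q_\kappa(x)}\le2^{-u/4}.
$$
If the executor has legal support, then also $D_m(\mathcal X\cap\operatorname{supp}Q_\kappa)\le2^{-u}$.

*Proof.* Fix a shape $\sigma$ occurring in $\mathcal X$ with $Q_\kappa(\sigma)>0$. By averaging, some division of the epochs into two sides separates $b\ge u/2$ pairs. Having shape $\sigma$ is a product event, so $Q_\kappa(\cdot\mid\sigma)=Q'\otimes Q''$ across the sides.

Write $y$ for the types of the separated pairs, and $y',y''$ for the types of the pairs within the two sides. Two applications of Cauchy–Schwarz give
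$$
\sum_{y,y',y''}\sqrt{k^{-m/2}Q'(y',y)Q''(y,y'')}
\le k^{-b/2}\sum_y\sqrt{Q'(y)Q''(y)}\le2^{-u/4},
$$
where $Q'(y)$ and $Q''(y)$ are marginals. Multiply by $\sqrt{D_m(\sigma)Q_\kappa(\sigma)}$, whose sum over $\sigma$ is at most one.

For the second claim, take two words of the same shape in $\operatorname{supp}Q_\kappa$. They agree on the type of every split pair, since otherwise exchanging one epoch would give an illegal word in the support. Given the shape, at least $u$ types are therefore prescribed. ∎

## B The geometry of a random bracket word

In this appendix the signs are iid uniform on $\mathbb Z$. For an interval $I$ and a set $W$, let $\operatorname{cut}_I(W)$ count the pairs inside $I$ with exactly one end in $W$. It depends only on the signs in $I$.

We use the standard estimate $\binom d{\lfloor d/2\rfloor}2^{-d}\le d^{-1/2}$. Its left side is the largest atom of a sum of $d$ signs. By reflection, it is also the probability that a given position has no partner within distance $d$.

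For an integer $h\ge1$, set
$$
L=2^{8h+14},\qquad \ell=L^{40},\qquad n=L^{44}. \tag{1}
$$
We regard membership and nonmembership in $W$ as two colours.

### B.1 A fixed boundary rarely cuts few pairs

**Lemma B.1.** Fix an interval $J$ and a set $W$. Suppose that, after its first and last $\ell$ positions are removed, $J$ contains at least $L^{10}$ positions of each colour. Then
$$
\Pr\{\operatorname{cut}_J(W)\le L\}\le3/L.
$$

*Proof.* A *switch* consists of two adjacent positions of $J$ with different colours. If there are at least $16L$ switches, choose $8L$ disjoint ones. Each is a pair with probability $1/4$, independently. Chebyshev's inequality then gives the bound $3/(2L)$.

Suppose there are fewer than $16L$ switches. The middle of $J$ contains a monochromatic interval of length $L^8$ in each colour. The first and last $\ell$ positions each contain a monochromatic interval of length $2L^{24}$. Shrink $J$ so that it begins and ends with these last two intervals. This can only decrease the cut.

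Define
$$
F_d=\{\operatorname{cut}_{J+d}(W+d)\le L\}.
$$
These events have a common probability $p$. For $L^6\le d\le L^8$, put
$$
J'=J\cap(J+d),\qquad E=J'\cap\big(W\mathbin\triangle(W+d)\big).
$$

Every residue class modulo $d$ meets both colours in $J$, so $|E|\ge d$. For each $i\in E$, the interval $[i-d,i]$ contains a switch. Hence $|E|\le16Ld\le16L^9$. Since the ends of $J$ are monochromatic, it also follows that $[i-L^{24},i+L^{24}]\subseteq J'$. The probability that some point of $E$ has no partner in $J'$ is therefore at most $16L^9L^{-12}\le L^{-2}$.

A pair in $J'$ with exactly one end in $E$ is cut by $W$ or by $W+d$. On $F_0\cap F_d$ there are at most $2L$ such pairs. Pairs with both ends in $E$ have sign sum zero. Thus, on $F_0\cap F_d$ and outside the preceding exceptional event, $|\sum_{i\in E}\sigma_i|\le2L$. At most $2L+1$ values in this range have the correct parity, so
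$$
\Pr(F_0\cap F_d)\le L^{-2}+(2L+1)d^{-1/2}\le4L^{-2}.
$$

Let $Y$ count the events $F_{jL^6}$, $0\le j<L^2$, that occur. By stationarity,
$$
L^4p^2=(\mathbb EY)^2\le\mathbb EY^2\le L^2+L^4\cdot4L^{-2}=5L^2.
$$
Hence $p\le3/L$. ∎

### B.2 Every order has many boundaries

Call a connected graph *1-branching* if it has an edge. Call it *$(j+1)$-branching* if it contains three vertex-disjoint $j$-branching subgraphs, any two of which are joined by a path avoiding the third.

**Lemma B.2.** In every vertex ordering of a $j$-branching graph, some prefix is joined to its complement by $j$ vertex-disjoint edges.

*Proof.* The case $j=1$ is immediate. For the inductive step, choose a suitable prefix for each of the three subgraphs. Name the subgraphs $H_1,H_2,H_3$ in order of prefix length. The middle prefix contains a vertex of $H_1$ and omits a vertex of $H_3$. A path between these vertices avoiding $H_2$ supplies one more crossing edge, disjoint from those in $H_2$. ∎

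A *prime* is a sign word whose first and last positions are partners. Every prime has *order* at least $0$. It has order at least $j+1$ if it contains two disjoint primes of order at least $j$ as contiguous subwords.

**Lemma B.3.** A sequence of $L$ iid signs contains a prime of order at least $4h$ with probability at least $1-e^{-4}-1/16$.

*Proof.* Generate a random prime by starting with $+1$ and continuing until it closes. Its interior consists of $\xi$ independent random primes, its children, where $\Pr\{\xi=i\}=2^{-i-1}$.

Let $u_j$ be the probability of order at least $j$. There are at least $i$ children of such order with probability $(u_j/(1+u_j))^i$. The prime has order at least $j+1$ exactly when it has at least two such children, or has exactly one and that child has order at least $j+1$. Thus
$$
u_{j+1}=\frac{u_j^2+u_{j+1}}{(1+u_j)^2},\qquad u_0=1,
$$
which gives $u_j=1/(2^{j+1}-1)$.

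Before its first step to $-1$, a walk also traverses $\xi$ independent primes. One has order at least $j$ with probability $u_j/(1+u_j)=2^{-j-1}$. Take $R=2^{4h+3}$. The probability of reaching $-R$ without seeing order at least $4h$ is at most $e^{-4}$. By reflection, the probability of not reaching $-R$ within $L$ steps is at most $R/\sqrt L=1/16$. ∎

A *window* is an interval $I$ of length $n$. Call $W\subseteq I$ *fragile* if
$$
\Pr\{\operatorname{cut}_I(W)\le L\}\le2^{-h^2}.
$$
Fragility is a property of the set and does not depend on the realized signs. Call a window *hard* for given signs if every ordering of its positions has a prefix $W$ that is fragile or satisfies $\operatorname{cut}_I(W)>L$.

**Lemma B.4 (Window lemma).** A window is hard with probability at least $7/8$.

*Proof.* Take $I=[n]$ and divide it into $L^4$ blocks of length $\ell$. Form a graph on all blocks except the first two and last two. Join two blocks if they are consecutive or if at least $3L^{10}$ pairs run between them.

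*Step 1: a coarse walk.* The height at a given time is the partial sum of the signs. Put $a=L^{21}$ and $\tau_0=2\ell$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which the height has changed by $a$ in either direction. The directions of these coarse steps are iid uniform.

A coarse step has mean duration $a^2=\ell L^2$. By Kolmogorov's maximal inequality, its duration is at most $\ell$ with probability at most $L^{-2}$. By Markov's inequality, $\tau_L>n-2\ell$ has probability at most $2/L$. Together with Lemma B.3, this shows that the following all hold with probability at least $1-e^{-4}-1/16-3/L\ge7/8$:

- each of the first $L$ coarse steps is longer than $\ell$;
- they end by time $n-2\ell$;
- they contain a coarse prime of order at least $4h$.

Assume these properties from now on.

*Step 2: the block graph branches.* We claim that, within these $L$ steps, the blocks meeting a coarse prime $\Pi$ of order at least $4j$ induce a $(j+1)$-branching graph. For $j=0$, there are at least two such blocks and they are consecutive.

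Suppose $\Pi$ has order at least $4j+4$. It properly contains a prime $\Pi'$ of order at least $4j+3$. In turn, $\Pi'$ contains eight disjoint primes of order at least $4j$. Let $\Pi_1,\dots,\Pi_5$ be the first five.

Since $\Pi_2$ and $\Pi_4$ each span more than $\ell$ positions, the blocks meeting $\Pi_1,\Pi_3,\Pi_5$ form three disjoint subgraphs. Each is $(j+1)$-branching by induction. Consecutive blocks join the middle subgraph to either outer one while avoiding the other. It remains to join the outer subgraphs.

Let $y$ be the height at the start of $\Pi$. Every coarse height strictly inside $\Pi'$ is at least $y+2a$. The original walk therefore stays above $y+a$ from the start of $\Pi_1$ to the end of $\Pi_5$.

For each integer $z\in[y,y+a)$, the last visit to $z$ before this stretch and the first visit after it delimit a pair inside the span of $\Pi$. By pigeonhole, at least $a/L^8=L^{13}$ of these pairs join the same two blocks. The resulting edge jumps over all blocks meeting $\Pi_3$. Together with edges between consecutive blocks, it gives the required path. This proves the claim.

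*Step 3: a fragile prefix.* Fix an ordering of $I$. Call a block *full* once at least half its positions belong to the prefix. Blocks become full one at a time. By Step 2 and Lemma B.2, some prefix $W$ has $h$ vertex-disjoint edges joining full blocks to blocks that are not full. If $\operatorname{cut}_I(W)>L$, we are done, so suppose otherwise.

Call a block *mixed* if it and its two adjacent blocks together contain at least $L^{10}$ positions of each colour. Each of the $h$ edges has a mixed endpoint. This is immediate for consecutive blocks. For any other edge, if neither endpoint were mixed, each would contain fewer than $L^{10}$ positions of its minority colour. More than $L^{10}>L$ of the pairs between them would then be cut, a contradiction.

There are thus at least $h$ mixed blocks. At least $h/5$ have indices in one residue class modulo $5$, and the five-block intervals centred on these are disjoint and lie in $I$.

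Now hold $W$ fixed and draw fresh signs. Lemma B.1 applies independently to those intervals, giving
$$
\Pr\{\operatorname{cut}_I(W)\le L\}\le(3/L)^{h/5}\le2^{-h^2}.
$$
So $W$ is fragile. ∎

## C The adaptive-order converse

Use the parameters (1), and assume
$$
h\ge\sqrt{2B}+400,\qquad m\ge n^2,\qquad m\text{ even}. \tag{2}
$$
Put $N=\lfloor m/n\rfloor$, $M=\lceil N/4\rceil$ and $\eta=2(m+1)^22^{-N/2}$. We will use
$$
\binom mM\le(32n)^M,\qquad 32nS^22^{-h^2}\le\tfrac14,\qquad \eta+4^{-M}\le2^{-m/(8n)}. \tag{3}
$$
The first follows from $m/M\le8n$. The second follows from $\log n=352h+616$ and $h(h-352)\ge2B+623$. The third follows from $N\ge m/(2n)\ge\sqrt m/2$ and $m\ge2^{1000}$.

A list of $M$ checkpoints *exposes* a Dyck shape if each of its first $M$ epochs contains at least $L/2$ positions whose partners lie in later epochs. There are at most $(32nS)^M$ lists of $M$ checkpoints.

**Proposition C.1.** Fix an adaptive executor of width at most $S$, over any alphabet. For all but an $\eta$ fraction of Dyck shapes $\sigma$, every run visits a list that exposes $\sigma$.

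The run need not output a word of shape $\sigma$. Only its writing order and states matter.

*Proof.* Take $N$ disjoint windows in $[m]$, and first draw iid signs. By Lemma B.4 and independence, the probability that fewer than $N/2$ windows are hard is at most $2^N8^{-N/2}=2^{-N/2}$.

A *record* consists of a time $t$ and states $q\in V_{t-1}$, $q'\in V_t$ visited consecutively by some run. By Lemma A.1, it determines the position written at that step. If the position lies in a window $I$, the record determines both $I$ and $W(q')\cap I$. Call the record *lucky* if this set is fragile and nevertheless has cut at most $L$ in $I$.

For $M$ fixed records in distinct windows, the probability that all are lucky is at most $2^{-h^2M}$. Hence the probability that there exist $M$ lucky records with distinct times and distinct windows is at most
$$
\binom mM S^{2M}2^{-h^2M}\le4^{-M}\le2^{-N/2}.
$$

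An iid sign word is a Dyck shape with probability at least $(m+1)^{-2}$. Thus all but an $\eta$ fraction of Dyck shapes have at least $N/2$ hard windows and no such collection of lucky records.

Fix one of these shapes and any run. In each hard window $I$, take a prefix of the run's writing order witnessing hardness. It is nonempty, so let $t_I$ be the step completing it. These times are distinct. If the prefix cuts at most $L$ pairs, its record is lucky. This happens in fewer than $N/4$ windows. Therefore, in at least $M$ windows, more than $L$ pairs are half written at time $t_I$.

Now divide the run into epochs greedily. Close an epoch as soon as $L/2$ positions written in it have unwritten partners. This count increases by at most one per step. If $M'$ epochs are closed, exactly $M'L/2$ pairs are split.

Consider one of the $M$ windows just found. At time $t_I$, at most $L/2$ of its half-written pairs have their written end in the epoch containing that step. All its other half-written pairs are split, and there are more than $L/2$ of them. The windows are disjoint, so $M'\ge M$. The first $M$ closing times give the required list. ∎

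**Proof of Theorem 1(a).** Let $Q$ be the output law of one executor. Define the overlap
$$
\operatorname{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\}=1-d_{\rm TV}(P,Q).
$$
If the shape of a Dyck word $x$ satisfies the conclusion of Proposition C.1, then $Q(x)\le\sum_\kappa Q_\kappa(x)$, summing over lists that expose this shape. Consequently,
$$
\min\{D_m(x),Q(x)\}\le\sum_\kappa\sqrt{D_m(x)Q_\kappa(x)}.
$$
An exposing list splits at least $ML/2$ pairs. Lemma A.2, the inequality $L/8\ge h^2$, and (3) give
$$
\operatorname{ov}(D_m,Q)\le\eta+\big(32nS\,2^{-L/8}\big)^M\le2^{-m/(8n)}. \tag{4}
$$
If the executor has legal support, the second part of Lemma A.2 similarly gives
$$
D_m(\operatorname{supp}Q)\le\eta+\big(32nS\,2^{-L/2}\big)^M\le2^{-m/(8n)}. \tag{5}
$$

The overlap with a mixture is at most the sum of the overlaps with its components. By (4), a mixture of $K$ plans with error at most $\varepsilon$ satisfies $K\ge(1-\varepsilon)2^{m/(8n)}$.

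Choose $h=\lceil\sqrt{2B}\rceil+400$. Then $n^2\le2^{C\sqrt B}$ for an absolute $C$ and all $B\ge1$. If $m\ge2^{C\sqrt B}$, condition (2) holds and $m/(8n)\ge m2^{-C\sqrt B}$. For smaller $m$, the floor in the theorem is zero and the claim is immediate. ∎

## D An exact compiler for weighted grammars

**Proof of Theorem 1(b).** Here $n\ge2$ is a free parameter, and constants depend on the grammar. View a parse tree as a binary tree labelled by nonterminals, with one letter at each leaf.

*The plan.* Suppose $m>n$. Mark leaves $1$, $m$ and all multiples of $n$. There are $g\le3m/n$ marked leaves. The *skeleton* consists of these leaves and the $g-1$ nodes whose two child subtrees both contain a marked leaf. It includes the root.

For each child $u$ of an internal skeleton node, let $v$ be the highest skeleton node at or below $u$. The corresponding *piece* is the subtree at $u$ with the subtree at $v$ replaced by a hole. Its ordinary leaves form two possibly empty intervals of unmarked positions, each shorter than $n$.

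The plan records:

- the shape of the skeleton;
- the nonterminals at skeleton nodes and their children;
- the letters at marked leaves;
- the two interval lengths of each piece.

There are at most $(C_1n)^{4g}$ plans. Any filling of the pieces with the recorded lengths and boundary nonterminals gives a parse tree with the same plan. Since weights multiply, the pieces are independent given the plan, each with probability proportional to its own weight.

If $m\le n$, use one plan and treat the whole tree as a piece without a hole.

*The executor.* First write the marked letters, and then generate the pieces one at a time. The plan and the step number determine the current piece. Counting the hole as one leaf, a piece has at most $2n$ local positions.

Maintain a stack of tasks, each consisting of a nonterminal and a local interval. The weight of a task is the total weight of its completions, with the prescribed nonterminal at the hole. Process the top task as follows.

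- At a single ordinary position, sample a terminal rule in proportion to its weight and write the letter.
- At the hole, discard the task.
- Otherwise, sample a binary rule and split point in proportion to the rule weight times the weights of the two resulting tasks. Push the longer task and then the shorter one.

Each executor step continues until one letter is written. The probabilities telescope to the conditional law of the piece.

The task with $j$ tasks below it has length at most $2n/2^j$. The stack therefore has $O(\log n)$ entries of $O(\log n)$ bits each, so $C_2\log^2n$ bits suffice. Mixing the plans with their true probabilities reproduces the target exactly.

Take $n=\lfloor2^{\sqrt{B/C_2}}\rfloor$. For large $B$,
$$
\log K_m(B,0)\le\frac{12m}{n}\log(C_1n)\le m2^{-c\sqrt B}.\qquad∎
$$

**Proof of Corollary 2.** Theorem 1(b) gives a single plan once $B\ge B_0$ and $B>c^{-2}\log^2m$. At $B=(\log m)^2/(4C^2)$, for large $m$, the bounds (4) and (5) are at most $2^{-\sqrt m}$. This proves the memory claim.

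The positive transitions of an executor form a read-once program for its support with at most $(m+1)S+2$ nodes.

Conversely, take a program accepting only Dyck words, and delete nodes on no source–sink path. Changing one letter of a Dyck word makes it illegal, so every source–sink path tests all positions. Splicing paths as in Lemma A.1 shows that each node determines the set tested before it.

Let $V_t$ consist of the nodes for which that set has size $t$. Give positive probability to each move consisting of unlabelled edges followed by one test. This defines an executor whose support is the accepted set and whose width is at most the program size. Now apply (5). ∎

## E Group-valued conservation

Assume $G$ is nontrivial. For independent uniform $Y_i\in\Sigma$, define
$$
\psi(j)=\sup_{g_0,\dots,g_j\in G}\Pr\{g_0Y_1g_1\cdots Y_jg_j=1\}.
$$

**Lemma E.1 (Interleaved anticoncentration).** There is $c>0$, depending only on $|\Sigma|$, such that $\psi(j)\le2\gamma(\lfloor j^{1/3}\rfloor)^{-c}$ for all $j\ge1$.

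*Proof.* For a probability vector $f$ on $G$, let $f^g$ be its right translate by $g$. Put
$$
Tf=|\Sigma|^{-1}\sum_{a\in\Sigma}f^a,\qquad \Delta=\max_{a\in\Sigma}\|f^a-f\|_2.
$$
Since $1\in\Sigma$,
$$
\|f\|_2^2-\|Tf\|_2^2=\frac1{2|\Sigma|^2}\sum_{a,b\in\Sigma}\|f^a-f^b\|_2^2\ge\frac{\Delta^2}{|\Sigma|^2}.
$$

For $g$ in the ball of radius $R$, the triangle inequality gives $\|f^g-f\|_2\le R\Delta$. The average of these translates is a probability vector with atoms at most $1/\gamma(R)$. Hence $\|f\|_2\le R\Delta+\gamma(R)^{-1/2}$. Whenever $\|f\|_2\ge2\gamma(R)^{-1/2}$, it follows that
$$
\|Tf\|_2^2\le\Big(1-\frac1{4|\Sigma|^2R^2}\Big)\|f\|_2^2.
$$
Translation preserves the norm, $T$ never increases it, and the norm bounds every atom. Thus
$$
\psi(j)\le\max\big\{2\gamma(R)^{-1/2},\ e^{-j/(8|\Sigma|^2R^2)}\big\}.
$$
Take $R=\lfloor j^{1/3}\rfloor$ and use $\gamma(R)\le|\Sigma|^R$. ∎

**Lemma E.2.** With the parameters (1), suppose
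$$
h\ge\sqrt{2B}+400,\qquad \log\frac1{\psi(L/2)}\ge B+\log(128n). \tag{6}
$$
For even $m$, any $K$ legal-support plans covering all words with product $1$ satisfy $\log K\ge\lfloor m/n^2\rfloor$.

*Proof.* We may assume $m\ge n^2$. Draw a uniform Dyck shape $\sigma$. Independently for each pair, draw a uniform $y\in\Sigma$, and put $y$ at its opening position and $y^{-1}$ at its closing position. The resulting word $X$ has product $1$.

Fix a plan with output law $Q$, a shape $\sigma$, and a list $\kappa$ exposing $\sigma$. Choose a reference word $x^0\in\operatorname{supp}Q_\kappa$. For $j\le M$, let $E_j$ be the event that the word agreeing with $X$ on $A_j$ and with $x^0$ elsewhere has product $1$. By product structure and legal support, $X\in\operatorname{supp}Q_\kappa$ implies every $E_j$.

Choose $L/2$ positions of $A_j$ with partners in later epochs. Given $\sigma$, their letters are iid uniform and independent of all other letters in $A_1\cup\dots\cup A_j$. Conditional on the letters in earlier epochs, $E_j$ therefore has probability at most $\psi(L/2)$. Those letters determine $E_1,\dots,E_{j-1}$, so
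$$
\Pr\{X\in\operatorname{supp}Q_\kappa\mid\sigma\}\le\psi(L/2)^M.
$$
Proposition C.1, followed by (6) and (3), now gives
$$
\Pr\{X\in\operatorname{supp}Q\}\le\eta+\big(32nS\,\psi(L/2)\big)^M\le2^{-m/(8n)}.
$$
The library covers every value of $X$, so $\log K\ge m/(8n)\ge m/n^2$. ∎

**Proof of Theorem 3.** We use three published facts.

- Finitely generated virtually nilpotent groups have polynomial growth (Wolf, 1968).
- If $\gamma(R)\le CR^d$ for fixed $C,d$ and infinitely many $R$, then $G$ is virtually nilpotent (Gromov, 1981, in the form of van den Dries and Wilkie, 1984).
- Finitely generated virtually free groups have deterministic, hence unambiguous, context-free word problems (Muller and Schupp, 1983).

(a) Let the plan record the prefix products at multiples of an integer $d$. Given the plan, the blocks are independent uniform words with prescribed products. Each can be sampled from left to right by storing its current product and weighting each letter by its number of completions. The width is at most $\gamma(d)$, and $\log K\le(m/d)\log\gamma(d)$. Polynomial growth allows $d=S^{\Omega(1)}$.

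(b) A zero-error library covers all legal words, so Lemma E.2 applies. The second fact gives $\log\gamma(R)/\log R\to\infty$. By Lemma E.1,
$$
\frac1h\log\frac1{\psi(L/2)}\longrightarrow\infty\qquad(h\to\infty).
$$
Choose the largest $h$ for which $n^2\le S^\delta$. Then $h=\Theta(\delta B)$, so (6) holds for all large $B$.

(c) Here Lemma E.1 gives $\log(1/\psi(L/2))=\Omega(h^2)$. Condition (6) holds with $h=\lceil C'\sqrt B\rceil$ for a sufficiently large $C'$. The upper bound follows from the third fact and Theorem 1(b). ∎

Changing one letter of a word changes its product. The conversion between branching programs and executors in App. D therefore applies to word problems as well. This proves the statement following Theorem 3.

## F Additive laws and programmable order

In this appendix $n$ is a free parameter. We place checkpoints at times $n,2n,\dots,Nn$, where $N=\lfloor m/n\rfloor$. There are at most $S^N$ lists.

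**Proof of Proposition 4.** Under these hypotheses, Theorem 1 of Zhang and Alanwar (2026) gives fixed-order rate $O(S^{-2/r})$. This is also an upper bound for adaptive order.

For the converse, product structure and legal support force the resource total of each epoch to be constant on $\operatorname{supp}Q_\kappa$. The standard local bound for a rank-$r$ lattice walk says that every atom of a sum of $n$ increments is at most $C_3n^{-r/2}$. One plan therefore has iid mass at most $(SC_3n^{-r/2})^N$.

Take $n=\lceil(2C_3S)^{2/r}\rceil$. After conditioning on the endpoint, one plan covers mass at most $2^{-N+o(m)}$. The selector rate is thus at least $1/n$. ∎

**Proof of Proposition 5.** For a plan with a fixed order, the epochs $A_j$ do not depend on the checkpoint states. Take $n=\lceil256^2(B+1)^2\rceil$. Under iid signs, independently for $j\le N$,
$$
\Pr\Big\{\Big|\sum_{i\in A_j}\sigma_i\Big|\le\frac{\sqrt n}{16}\Big\}\le\frac{\sqrt n/16+1}{\sqrt n}\le\frac18.
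$$
Outside a fraction $(m+1)^22^{-N/2}$ of Dyck shapes, at least $N/2$ epochs therefore have absolute sign sum greater than $\sqrt n/16$.

Pairs within an epoch cancel, so each such shape has at least $N\sqrt n/64$ split pairs. By Lemma A.2, the plan's overlap with $D_m$ is at most
$$
(m+1)^22^{-N/2}+S^N2^{-N\sqrt n/256}\le(m+1)^22^{-N/2}+2^{-N}.
$$
The selector rate is at least $1/(2n)=\Omega(B^{-2})$. ∎
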